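# The limits of skeletonization, and a single spectral decomposition for all layers of the Jacobi connection problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harmonic polynomial transforms on the sphere, the disk and the triangle convert $N$ layers of weighted Jacobi expansions to a common basis. Slevinsky proposed to store about $\sqrt N$ spectral decompositions and to reach the other layers by Givens rotations. We determine how far this idea can go, for fixed Jacobi parameters $\alpha,\beta>-1$ with $\alpha+\beta>-1$. Suppose that every layer passes once through one of $S$ arbitrary stored $N\times N$ matrices, and is otherwise processed by rotations of adjacent coordinates. For $S\le cN/\log N$, we prove that $\Theta(N^3/S)$ rotations are necessary and sufficient, even at accuracy $1/8$. A skeleton of size $\sqrt N$ therefore costs $\Omega(N^{5/2})$ to execute. In contrast, one stored matrix suffices if it is used twice. Every connection matrix factors exactly into diagonal matrices, one explicit isometry that does not depend on the layer, and its adjoint. The product of the norms of the factors is $\mathcal O(N^{|\beta|})$, and it equals $1$ on the disk. In the usual fixed-precision accounting, pre-computation and storage fall to $\mathcal O(N\log N)$ and execution costs $\mathcal O(N^2\log N)$.

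*Keywords*: harmonic polynomials, connection problem, lower bounds, displacement rank, Takenaka–Malmquist functions.

## 1 Introduction

A spherical harmonic expansion of bandlimit $n$ has one layer for each order, and each layer has its own basis of associated Legendre functions. Expansions on the disk and the triangle are layered in the same way, and the main cost of a transform lies in bringing the layers to a common representation [3]. Numerical algorithms usually treat the layers as separate problems. Rokhlin and Tygert [4] and Tygert [5] solve eigenproblems for every order, with $\mathcal O(n^2\log n)$ pre-computation and execution. Butterfly factorizations are built for every order, or for a fixed fraction of them [2, 6, 7]. Codes for graphics processors either hold a table of $\mathcal O(n^3)$ function values [8] or regenerate it by recurrence [9]. Conversions through monomials are fast in exact arithmetic [10], but that basis is exponentially ill-conditioned.

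Slevinsky [1] shares the pre-computation among layers. Givens rotations carry each batch of $b$ neighbouring layers to one basis, and a binary tree of $\mathcal O(n/b)$ spectral decompositions does the rest. For $b=\sqrt n$, he reports $\mathcal O(n^{3/2}\log n)$ pre-computation and storage with $\mathcal O(n^2\log^2n)$ execution. However, [1, Table 1] charges the $\mathcal O(b^2n)$ rotations of a single batch. There are about $n/b$ batches, so the total is $\Theta(n^{5/2})$. This raises two questions: can a better skeleton recover the reported complexity, and how many decompositions does the problem really need?

In this work, we answer both. Theorem 3.2 shows that no choice of stored matrices and adjacent rotations improves on the trade-off $n^3/S$, provided that each layer uses one stored matrix once and $S\le cn/\log n$. It also covers banded and rank-structured processing. Theorem 4.3 shows that a second pass removes the trade-off. A single skew-symmetric eigenproblem serves all layers of a symmetry class, which means four decompositions on the sphere, two on the disk and one on the triangle. The conversion becomes two matrix–matrix products per class, with $\mathcal O(n^2)$ storage. When these products are accelerated, the execution matches [4, 5] and the pre-computation is smaller by a factor of $n$, in the same fixed-precision accounting. The price on the sphere is a factor of $\mathcal O(\sqrt n)$ in the error bound.

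Several ingredients are known. The lower bound uses the singular value estimates of Beckermann and Townsend [11], much as Karnik, Romberg and Davenport [12] use them for prolate matrices. The factorization was suggested by Cormack's observation [13] that Zernike polynomials of one degree have the same radial profile under the Radon transform. For $\beta=0$, our Mellin transform is the classical one for Müntz–Legendre polynomials [14]. The discrete orthogonality of Takenaka–Malmquist functions goes back to Clark [15]; see also [16]. For $\alpha=\beta=0$, our skew-symmetric matrix is the one that Gu, Goel and Ré [17] diagonalize in place of the non-normal HiPPO matrix. To our knowledge, the lower bound and the simultaneous factorization are new.

## 2 Fundamentals

Fix $\alpha,\beta>-1$ with $\alpha+\beta>-1$. Implied constants may depend on these two parameters. Matrix norms are spectral, and rows and columns are indexed from zero. Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2([0,1],w\,\mathrm dx)$, and set:

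$$w(x)=x^\alpha(1-x)^\beta,\qquad \lambda_k=k+\tfrac{\alpha+\beta+1}{2}>0.$$

*Layer* $j$ consists of the weighted Jacobi polynomials:

$$\phi_\ell^j(x)=\sqrt{\frac{2\lambda_\ell\,(\ell-j)!\,\Gamma(\ell+j+\alpha+\beta+1)}{\Gamma(\ell-j+\beta+1)\,\Gamma(\ell+j+\alpha+1)}}\;x^jP_{\ell-j}^{(\beta,\alpha+2j)}(2x-1),\qquad \ell\ge j.\tag{1}$$

The degree of $\phi^j_\ell$ is $\ell$. Each layer is an orthonormal basis of $L^2(w\,\mathrm dx)$, because multiplication by $x^j$ maps $L^2(x^{2j}w\,\mathrm dx)$ unitarily onto that space.

### 2.1 The connection problem

Let $\mathbb P_N$ denote the polynomials of degree less than $N$, identified with their coefficient vectors in layer $0$. Let $E_p$ be the projector onto the first $p$ coordinates, and let $F_p=I-E_p$. The coefficients of layer $j$ are indexed by degree, so they form a vector in the range of $F_j$.

**Definition 2.1.** For $0\le j<N$, the *connection matrix* $C_j\in\mathbb R^{N\times N}$ has entries $[C_j]_{k,\ell}=\langle\phi_k^0,\phi_\ell^j\rangle$ for $\ell\ge j$, and its first $j$ columns are zero.

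The matrix $C_j$ is upper triangular and its nonzero columns are orthonormal. Thus $C_j^\top$ undoes the conversion, and $\Pi_j=C_jC_j^\top$ is the orthogonal projector onto $x^j\mathbb P_{N-j}$. The connection problem is to apply each $C_j$ to a vector of its own.

Table 1 lists the instances that arise in [1]. On the sphere, up to signs, the normalized associated Legendre functions of order $2j+\alpha$ are $\sin^\alpha\theta\,\phi_\ell^j(\sin^2\theta)$ with $\beta=-\frac12$, and $\sin^\alpha\theta\cos\theta\,\phi_\ell^j(\sin^2\theta)$ with $\beta=\frac12$. We call each pair $(\alpha,\beta)$ a symmetry class and treat the classes separately.

**Table 1.** The symmetry classes at bandlimit $n$. On the triangle, we assume $a+b+c>-2$.

| Geometry | $x$ | $\alpha$ | $\beta$ | $N$ |
|---|---|---|---|---|
| Sphere | $\sin^2\theta$ | $0,1$ | $\pm\frac12$ | $n/2+\mathcal O(1)$ |
| Disk | $r^2$ | $0,1$ | $0$ | $n/2+\mathcal O(1)$ |
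| Triangle, weight $X^aY^b(1-X-Y)^c$ | $1-X$ | $b+c+1$ | $a$ | $n+1$ |

The Jacobi operator $\mathcal Lf=-w^{-1}(x(1-x)wf')'+\lambda_0^2f$ is symmetric and non-negative on polynomials. It satisfies:

$$\mathcal Lx^k=\lambda_k^2x^k-k(k+\alpha)x^{k-1},\qquad \Big(\mathcal L+\frac{j(j+\alpha)}{x}\Big)\phi_\ell^j=\lambda_\ell^2\phi_\ell^j.\tag{2}$$

The second identity follows from the first, since the operator in parentheses is symmetric and acts triangularly on $x^j,x^{j+1},\dots$

### 2.2 Neighbouring layers

For $1\le j<N$, define an orthogonal matrix $H_j$ as follows. It is the identity on the coordinates below $j-1$. Its columns $\ell\ge j$ hold the coefficients of $\phi_\ell^j$ in layer $j-1$. Column $j-1$ completes these to an orthonormal basis. Then:

$$C_j=C_hH_{h+1}\cdots H_jF_j,\qquad 0\le h\le j.\tag{3}$$

On the range of $F_j$, the matrix $H_j$ acts as a shift by one place followed by a sweep of $\mathcal O(N-j)$ adjacent Givens rotations, whose angles are given in [1, 2]. The shift is itself a product of $N-j$ adjacent rotations through a right angle.

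## 3 The limits of skeletonization

We measure the work done by an $N\times N$ matrix $A$ through its off-diagonal ranks:

$$\operatorname{rk}_p(A)=\operatorname{rank}(E_pAF_p),\qquad \omega(A)=\sum_{p=1}^{N-1}\operatorname{rk}_p(A).$$

These ranks have two standard properties:

$$\operatorname{rk}_p(AB)\le\operatorname{rk}_p(A)+\operatorname{rk}_p(B),\qquad \operatorname{rk}_p(A^{-1})=\operatorname{rk}_p(A).\tag{4}$$

The first follows by inserting $E_p+F_p$ between the factors. For the second, let $\mathcal W$ be the range of $F_p$. Then $\operatorname{rk}_p(A)=\dim\mathcal W-\dim(\mathcal W\cap A^{-1}\mathcal W)$, and $A$ maps $\mathcal W\cap A^{-1}\mathcal W$ onto $\mathcal W\cap A\mathcal W$.

A product of $g$ adjacent rotations and any number of diagonal matrices has $\omega\le g$. A matrix whose bandwidth or quasiseparable order is $b$ has $\omega\le bN$. Also, $\omega(H_j)=\omega(H_j^\top)\le N-j$, because only column $j-1$ of $H_j$ has entries below the diagonal.

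**Definition 3.1.** A *skeletonization* of size $S$, accuracy $\epsilon$ and conditioning $\kappa$ consists of arbitrary matrices $U_1,\dots,U_S\in\mathbb C^{N\times N}$ and, for every layer $j$, an index $s(j)$ and invertible matrices $L_j,R_j$ such that:

$$\|C_j-L_jU_{s(j)}R_jF_j\|\le\epsilon,\qquad \|L_j^{\pm1}\|\le\kappa,\qquad\|R_j^{\pm1}\|\le\kappa.$$

Its *cost* is $T=\sum_j\big(\omega(L_j)+\omega(R_j)\big)$.

Nothing is charged for computing or applying the $U_s$, and they need not be connection matrices. The schemes of [1, 2] are of this form with $\kappa=1$, by Eq. (3). Indeed, once a layer has been rotated to a skeleton layer $h$, the rest of its route is a fixed matrix that depends only on $h$.

**Theorem 3.2.** *Let $N\ge2$ and $1\le S\le N$.*

1. *There is an exact skeletonization of size at most $S$ that uses $\mathcal O(N^3/S)$ adjacent rotations.*
2. *There are constants $c_1,c_2>0$, depending only on $\alpha$ and $\beta$, such that every skeletonization of size $S$ with $\epsilon\le1/(8\kappa^4)$ satisfies:*

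$$T\ge c_1\frac{N^3}{S}-c_2N^2\log N\log(2\kappa).$$

For rotations we have $\kappa=1$, so the two parts match whenever $S\le cN/\log N$ with $c$ small enough. More generally, suppose that $\kappa$ is polynomial in $N$ and $\epsilon\le1/(8\kappa^4)$. Then $S=\mathcal O(\sqrt N)$ forces $T=\Omega(N^{5/2})$, and $T=\mathcal O(N^2\log^2N)$ forces $S=\Omega(N/\log^2N)$.

The proof attaches a numerical rank to each layer. This rank takes $\Omega(N)$ distinct values, and cheap processing cannot change it by much.

### 3.1 The numerical rank of a corner block

Fix $2\le p\le N/4$, and write $E=E_p$ and $F=F_p$. For $0\le j\le p$, let $X_j=EC_jF$, and let $\rho_j$ be the number of singular values of $X_j$ greater than $\frac12$. Since $C_j$ is upper triangular:

$$X_jX_j^\top=E\Pi_jE-(C_jE)(C_jE)^\top.\tag{5}$$

The last term is the projector onto $x^j\mathbb P_{p-j}$, where $E\Pi_jE$ acts as the identity. Hence the spectrum of $X_jX_j^\top$ is that of $E\Pi_jE$, with $p-j$ ones replaced by zeros.

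**Lemma 3.3.** *We have $\rho_0=0$ and $\rho_{j+1}-\rho_j\in\{0,1\}$. If $p$ is sufficiently large, then $\rho_p\ge p/4$.*

*Proof.* Since $C_0=I$, we have $\rho_0=0$. By Eq. (5), $\rho_j+p-j$ counts the eigenvalues of $E\Pi_jE$ greater than $\frac14$. The difference $\Pi_j-\Pi_{j+1}$ is a projector of rank one. By interlacing, the count drops by zero or one from $j$ to $j+1$, which proves the second claim.

For the last claim, consider the quadratic form $\langle xg,g\rangle$ on $\mathbb P_{p-1}$. Its eigenvalues lie in $[0,1]$. Their mean tends to $\frac12$, because the recurrence coefficients $\langle x\phi_k^0,\phi_k^0\rangle$ tend to $\frac12$. Therefore a fraction at least $\frac13-o(1)$ of them are at least $\frac14$. For large $p$, this gives a subspace of dimension at least $p/4$ on which $\|g\|^2\le4\langle xg,g\rangle$.

Take $g$ in this subspace and put $f=xg\in\mathbb P_p$. Then:

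$$\langle xg,g\rangle^2\le\|f\|^2\|g\|^2\le4\|f\|^2\langle xg,g\rangle,$$

so $\langle f/x,f\rangle\le4\|f\|^2$. With $\mathcal L_p=\mathcal L+p(p+\alpha)/x$ and $p$ large, it follows that:

$$\langle\mathcal L_pf,f\rangle\le\big(\lambda_{p-1}^2+4p(p+\alpha)\big)\|f\|^2\le6p^2\|f\|^2.$$

The operator $\mathcal L_p$ is symmetric and non-negative on polynomials that vanish at zero. Bessel's inequality for its quadratic form, with Eq. (2), gives $\sum_{\ell\ge p}\lambda_\ell^2\langle\phi_\ell^p,f\rangle^2\le\langle\mathcal L_pf,f\rangle$. Since layer $p$ is complete and $\lambda_N\ge4p$:

$$\|f-\Pi_pf\|^2=\sum_{\ell\ge N}\langle\phi_\ell^p,f\rangle^2\le\frac{6p^2}{\lambda_N^2}\|f\|^2\le\frac38\|f\|^2.$$

Thus $X_pX_p^\top=E\Pi_pE$ has at least $p/4$ eigenvalues no smaller than $\frac58$. ∎

Next we show that $\rho_j$ hardly depends on the threshold $\frac12$.

**Theorem 3.4** (Beckermann and Townsend [11, Theorem 2.1 and the proof of Corollary 4.2]). *Let $A$ and $B$ be real symmetric matrices with spectra in $[y_1,y_2]$ and $[y_3,y_4]$, where $y_1<y_2<y_3<y_4$. If $AY-YB$ has rank at most $\nu$, then for every integer $k\ge1$:*

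$$\sigma_{1+\nu k}(Y)\le4\exp\Big(-\frac{\pi^2k}{\log(16\gamma)}\Big)\|Y\|,\qquad\gamma=\frac{(y_3-y_1)(y_4-y_2)}{(y_3-y_2)(y_4-y_1)}.$$

**Lemma 3.5.** *For $0<\tau\le\frac14$, the number of singular values of $X_j$ in $(\tau,\frac12]$ is at most:*

$$\delta(\tau)=2\big\lceil\pi^{-2}\log(16N)\log(8/\tau)\big\rceil.$$

*Proof.* The matrix of $\mathcal L$ on $\mathbb P_N$ is $\mathcal D=\operatorname{diag}(\lambda_k^2)$. By Eq. (2), $\mathcal L$ maps each of $x^{j+1},\dots,x^{N-1}$ into the range of $\Pi_j$. Hence $(I-\Pi_j)\mathcal D\Pi_j$ has rank at most one. Subtracting its transpose shows that $\mathcal D\Pi_j-\Pi_j\mathcal D$ has rank at most two.

Let $Y$ be the upper right $p\times(N-p)$ block of $\Pi_j$, so that $\|Y\|\le1$. Theorem 3.4 applies with $\nu=2$ and the two diagonal blocks of $\mathcal D$, and:

$$\gamma\le\frac{\lambda_p^2-\lambda_0^2}{\lambda_p^2-\lambda_{p-1}^2}\le p.$$

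So $Y$ has at most $\delta(\tau)$ singular values greater than $\tau/2$.

On the range of $E$, we have $YY^\top=E\Pi_jE-(E\Pi_jE)^2$. By Eq. (5), each singular value $\sigma\in(\tau,\frac12]$ of $X_j$ therefore produces a singular value $\sigma\sqrt{1-\sigma^2}>\tau/2$ of $Y$, with multiplicity. ∎

### 3.2 Proof of Theorem 3.2

For part 1, store $C_h$ at the multiples $h$ of $\lceil N/S\rceil$ and use Eq. (3). Each layer needs fewer than $N/S$ sweeps.

For part 2, we may assume that $N$ is large, by increasing $c_2$. Fix $N/8\le p\le N/4$, and set:

$$\tau=\frac1{4\kappa^4},\qquad\delta=\delta(\tau),\qquad b_j=\operatorname{rk}_p(L_j)+\operatorname{rk}_p(R_j),\qquad A_j=L_jU_{s(j)}R_j.$$

For $j\le p$, we have $F_jF=F$, and hence $\|X_j-EA_jF\|\le\epsilon$.

Suppose that $i,j\le p$ and $s(i)=s(j)$. Then $A_j=LA_iR$, where $L=L_jL_i^{-1}$ and $R=R_i^{-1}R_j$ have norms at most $\kappa^2$. Expanding in blocks:

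$$EA_jF=(ELE)(EA_iF)(FRF)+(ELF)A_iRF+(ELE)A_i(ERF).$$

By Eq. (4), the last two terms have total rank at most $b_i+b_j$. By Lemma 3.5, $EA_iF$ is within $\epsilon+\tau$ of a matrix of rank at most $\rho_i+\delta$. Thus $X_j$ is within $\epsilon+\kappa^4(\epsilon+\tau)\le\frac12$ of a matrix of rank at most $\rho_i+\delta+b_i+b_j$. That is:

$$b_i+b_j\ge\rho_j-\rho_i-\delta.\tag{6}$$

By Lemma 3.3, we may choose $v=\lceil p/4\rceil$ layers $j\le p$ with distinct values of $\rho_j$. Group them according to $s(j)$. In a group of size $g$, pair the smallest value of $\rho_j$ with the largest, the second smallest with the second largest, and so on. The differences within the pairs sum to at least $\lfloor g^2/4\rfloor$. By Eq. (6), the $b_j$ in this group sum to at least $g^2/4-g\delta$. There are at most $S$ groups, so the Cauchy–Schwarz inequality gives:

$$\sum_j\big(\operatorname{rk}_p(L_j)+\operatorname{rk}_p(R_j)\big)\ge\frac{v^2}{4S}-v\delta\ge\frac{p^2}{64S}-N\delta.$$

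Since $\delta=\mathcal O(\log N\log(2\kappa))$, summing over $N/8\le p\le N/4$ completes the proof. ∎

## 4 One spectral decomposition for all layers

Definition 3.1 allows no layer-dependent operation *between* two uses of stored matrices. We now show that a diagonal matrix in that position is enough. The Mellin transform turns a change of layer into multiplication by a rational function, and the resulting identity can be sampled exactly at the eigenvalues of one matrix.

### 4.1 A skew-symmetric eigenproblem

Given positive numbers $a_0,\dots,a_{M-1}$, define $K\in\mathbb R^{M\times M}$ by:

$$K_{k,\ell}=\operatorname{sign}(k-\ell)\sqrt{a_ka_\ell}.$$

The associated Blaschke products, Takenaka–Malmquist functions and phase function are:

$$B_k(s)=\prod_{q<k}\frac{s-a_q}{s+a_q},\qquad e_k(s)=\frac{\sqrt{2a_k}}{s+a_k}B_k(s),\qquad\psi(t)=\sum_{q<M}\arctan\frac t{a_q}.$$

The function $\psi$ increases from $-M\pi/2$ to $M\pi/2$. There are therefore unique real numbers $t_0<\dots<t_{M-1}$ with:

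$$\psi(t_p)=\pi\big(p-\tfrac{M-1}2\big).\tag{7}$$

The following lemma is a matrix form of the discrete orthogonality in [15, 16]. We include its short proof.

**Lemma 4.1.** *The matrix with entries $Q_{p,k}=e_k(\mathrm it_p)/\sqrt{2\psi'(t_p)}$ is unitary, and $K=Q^*\operatorname{diag}(\mathrm it_p)\,Q$.*

*Proof.* We have $B_k-B_{k+1}=\sqrt{2a_k}\,e_k$ and $B_k+B_{k+1}=s\sqrt{2/a_k}\,e_k$. Telescoping gives:

$$\sum_ke_k(s)K_{k,\ell}=\sqrt{\frac{a_\ell}2}\big(B_{\ell+1}-B_M-1+B_\ell\big)=s\,e_\ell(s)-\sqrt{\frac{a_\ell}2}\big(1+B_M(s)\big).$$

Since $B_M(\mathrm it)=(-1)^Me^{-2\mathrm i\psi(t)}$, Eq. (7) says that $B_M(\mathrm it_p)=-1$. The rows of $Q$ are thus left eigenvectors of the normal matrix $K$ with distinct eigenvalues, so they are orthogonal. They have unit length because $\sum_k|e_k(\mathrm it)|^2=2\psi'(t)$. ∎

In particular, $e_0,\dots,e_{M-1}$ are linearly independent. They therefore span the functions $u(s)/\prod_{q<M}(s+a_q)$ with $u\in\mathbb P_M$.

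### 4.2 The factorization

From now on, $a_k=\lambda_k$ for $k<N$. For $j\le\ell$, define:

$$r_j(s)=\prod_{q<j}\frac{s+\lambda_q-\beta}{s-\lambda_q},\qquad d_\ell^j=\sqrt{\frac{\Gamma(\ell-j+\beta+1)}{\Gamma(\ell-j+1)}\cdot\frac{\Gamma(\ell+j+\alpha+\beta+1)}{\Gamma(\ell+j+\alpha+1)}}.\tag{8}$$

In the product $r_je_\ell$ with $j\le\ell<N$, the poles of $r_j$ cancel against zeros of $e_\ell$.

**Lemma 4.2.** *For $j\le\ell<N$ and real $s\ge\lambda_0$:*

$$\langle x^{s-\lambda_0},\phi_\ell^j\rangle=\frac{\Gamma(s+\lambda_0-\beta)}{\Gamma(s+\lambda_0)}\,d_\ell^j\,r_j(s)\,e_\ell(s).$$

*Proof.* For $a>-1$ and $z+a>-1$, Rodrigues' formula and $m$ integrations by parts give:

$$\int_0^1x^{z+a}(1-x)^\beta P_m^{(\beta,a)}(2x-1)\,\mathrm dx=\frac{z(z-1)\cdots(z-m+1)}{m!}\cdot\frac{\Gamma(z+a+1)\Gamma(m+\beta+1)}{\Gamma(z+a+\beta+m+2)}.$$

Take $m=\ell-j$, $a=\alpha+2j$ and $z=s-\lambda_j$. The right-hand side becomes:

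$$\frac{\Gamma(\ell-j+\beta+1)}{(\ell-j)!}\cdot\frac{\Gamma(s+\lambda_j-\beta)}{\Gamma(s+\lambda_{\ell+1})}\prod_{q=j}^{\ell-1}(s-\lambda_q)=\frac{\Gamma(\ell-j+\beta+1)}{(\ell-j)!}\cdot\frac{\Gamma(s+\lambda_0-\beta)}{\Gamma(s+\lambda_0)}\cdot\frac{r_j(s)e_\ell(s)}{\sqrt{2\lambda_\ell}}.$$

It remains to multiply by the normalizing constant in Eq. (1). ∎

Table 2 defines the factors. They depend on the sign of $\beta$, so that the middle factor is always a contraction. In both cases $D_j$ and $\Lambda_j$ are diagonal, $[D_j]_{\ell,\ell}=0$ for $\ell<j$, and $V\in\mathbb C^{M\times N}$ consists of the first $N$ columns of $Q$.

**Table 2.** The factors of the connection matrices.

| Case | $M$ | $a_0,\dots,a_{M-1}$ | $[D_j]_{\ell,\ell}$ for $\ell\ge j$ | $[\Lambda_j]_{p,p}$ |
|---|---|---|---|---|
| $\beta\ge0$ | $N$ | $\lambda_0,\dots,\lambda_{N-1}$ | $d_\ell^j$ | $r_j(\mathrm it_p)$ |
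| $\beta<0$ | $2N$ | $\lambda_0,\dots,\lambda_{N-1},\lambda_0-\beta,\dots,\lambda_{N-1}-\beta$ | $1/d_\ell^j$ | $1/r_j(-\mathrm it_p)$ |

**Theorem 4.3.** *Let $\alpha,\beta>-1$ and $\alpha+\beta>-1$. For every $0\le j<N$:*

$$C_j=D_0^{-1}\,V^*\,\Lambda_j\,V\,D_j.\tag{9}$$

*The matrix $V$ does not depend on $j$, and:*

$$V^*V=I,\qquad\|\Lambda_j\|\le1,\qquad\|D_0^{-1}\|\,\|D_j\|=\mathcal O(N^{|\beta|}).$$

*If $\beta=0$, then $V$ and $\Lambda_j$ are unitary, $D_j=F_j$, and $C_j=r_j(K)F_j$.*

*Proof.* Let $\beta\ge0$. Apply Lemma 4.2 to both sides of $\phi_\ell^j=\sum_k[C_j]_{k,\ell}\phi_k^0$ and cancel the ratio of gamma functions. This gives an identity of rational functions:

$$d_\ell^j\,r_j(s)e_\ell(s)=\sum_{k<N}[C_j]_{k,\ell}\,d_k^0\,e_k(s),\qquad j\le\ell<N.$$

Evaluating at $s=\mathrm it_p$ and dividing by $\sqrt{2\psi'(t_p)}$ yields $\Lambda_jVD_j=VD_0C_j$. Eq. (9) follows from Lemma 4.1.

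Now let $\beta<0$. Fix $k<N$ and consider:

$$G(s)=d_k^0\,\frac{e_k(s)}{r_j(s)}-\sum_{\ell=j}^{N-1}[C_j]_{k,\ell}\,d_\ell^j\,e_\ell(s).$$

The function $e_k/r_j$ vanishes at infinity, and its denominator divides $\prod_{q<2N}(s+a_q)$. Hence $G=\sum_{\ell<2N}g_\ell e_\ell$ for some coefficients $g_\ell$.

We claim that $G(\lambda_q)=0$ for all $q<N$. If $q<j$, then $1/r_j$ and every $e_\ell$ with $\ell\ge j$ vanish at $\lambda_q$. If $q\ge j$, then $x^q$ lies in the span of $\phi_j^j,\dots,\phi_{N-1}^j$, so that:

$$\langle x^q,\phi_k^0\rangle=\sum_{\ell=j}^{N-1}[C_j]_{k,\ell}\,\langle x^q,\phi_\ell^j\rangle.$$

Lemma 4.2 at $s=\lambda_q$ turns this into $G(\lambda_q)=0$, since $r_j(\lambda_q)$ is finite and positive.

For $q<N$, we have $e_q(\lambda_q)\ne0$ and $e_\ell(\lambda_q)=0$ for all $\ell>q$. The claim therefore gives $g_0=\dots=g_{N-1}=0$ in succession. By Lemma 4.1, the vector with entries $G(\mathrm it_p)/\sqrt{2\psi'(t_p)}$ is then annihilated by $V^*$. Since $\operatorname{diag}(1/r_j(\mathrm it_p))=\Lambda_j^*$, this gives:

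$$d_k^0\,[V^*\Lambda_j^*V]_{\ell,k}=[C_j]_{k,\ell}\,d_\ell^j,\qquad j\le\ell<N.$$

Taking complex conjugates proves Eq. (9).

It remains to bound the norms. If $\beta\ge0$, then $|\lambda_q-\beta|\le\lambda_q$, because $\beta<2\lambda_0$. Hence $|r_j|\le1$ on the imaginary axis. If $\beta<0$, then $\lambda_q-\beta>\lambda_q$ and $|r_j|\ge1$ there. By Stirling's formula, $d_\ell^j$ is bounded above and below by constant multiples of $\big((\ell-j+1)(\ell+j+1)\big)^{\beta/2}$. In both cases, $\|D_0^{-1}\|=\mathcal O(1)$ and $\|D_j\|=\mathcal O(N^{|\beta|})$. Finally, $\beta=0$ gives $d_\ell^j=1$ and $|r_j(\mathrm it)|=1$. ∎

On the disk and the unweighted triangle, then, the connection matrices are restrictions of *commuting* orthogonal matrices $r_j(K)$.

To convert all layers at once, place their coefficients in the columns of an array $\mathbf f$. Let the $j$th columns of $\mathbf D$ and $\mathbf\Lambda$ hold the diagonals of $D_j$ and $\Lambda_j$. With $\circ$ denoting the entrywise product, the converted array is:

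$$(D_0^{-1}V^*)\Big(\mathbf\Lambda\circ\big(V(\mathbf D\circ\mathbf f)\big)\Big).\tag{10}$$

This takes two matrix–matrix products and $\mathcal O(N^2)$ storage. Evaluation of layer $0$ on a grid, or its conversion to a Chebyshev series, may be absorbed into the left factor. The reverse conversions $C_j^\top$ are given by the adjoint of Eq. (9).

**Remark 4.4.** Suppose that each factor $A$ in Eq. (9) is applied to its input $y$ with error at most $\eta\|A\|\|y\|$, where $\eta\le1$. The error in $C_jf$ is then at most $((1+\eta)^5-1)\|D_0^{-1}\|\|D_j\|\|f\|$. This is $\mathcal O(\eta)\|f\|$ on the disk and the unweighted triangle, and $\mathcal O(\eta\sqrt n)\|f\|$ on the sphere, uniformly in the order.

## 5 Dividing and conquering the decomposition

The matrix $Q$ has the same kind of structure as the eigenvector matrices in divide-and-conquer eigensolvers [18]. Here, every quantity is determined by the scalar equation (7).

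### 5.1 Divide

Split $a_0,\dots,a_{M-1}$ into two consecutive parts. For $\nu=1,2$, let $Q^{(\nu)}$, $\psi_\nu$, $t_q^{(\nu)}$ and $B^{(\nu)}$ be the unitary matrix, phase function, nodes and full Blaschke product of part $\nu$.

**Lemma 5.1.** *We have:*

$$Q=\begin{pmatrix}W^{(1)}&\operatorname{diag}\big(B^{(1)}(\mathrm it_p)\big)W^{(2)}\end{pmatrix}\begin{pmatrix}Q^{(1)}&\\&Q^{(2)}\end{pmatrix},\qquad W^{(\nu)}_{p,q}=\frac{1+B^{(\nu)}(\mathrm it_p)}{2\mathrm i\,(t_p-t_q^{(\nu)})\sqrt{\psi'(t_p)\,\psi_\nu'(t_q^{(\nu)})}}.$$

*If $t_p=t_q^{(\nu)}$, then row $p$ of $W^{(\nu)}$ instead has the single nonzero entry $\sqrt{\psi_\nu'(t_p)/\psi'(t_p)}$, in column $q$.*

*Proof.* For any positive sequence $a_k$ and real $t\ne t'$, telescoping gives the Christoffel–Darboux identity:

$$\sum_{k<M}e_k(\mathrm it)\overline{e_k(\mathrm it')}=\frac{1-B_M(\mathrm it)\overline{B_M(\mathrm it')}}{\mathrm i(t-t')}.$$

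At $t=t'$, the sum is $2\psi'(t)$. The functions $e_k$ of the whole sequence are those of the first part, followed by $B^{(1)}$ times those of the second. Multiply the two column blocks of $Q$ by the adjoints of $Q^{(1)}$ and $Q^{(2)}$. The result follows from the identity for each part, together with $B^{(\nu)}(\mathrm it_q^{(\nu)})=-1$. ∎

### 5.2 Conquer

Halving recursively writes $Q$ as a product of $\lceil\log_2M\rceil$ block-diagonal unitary matrices. Each nontrivial block consists of two diagonally scaled Cauchy matrices with real nodes. After the first split, every part has the form $a,a+1,\dots,a+m-1$, and its phase function is:

$$\operatorname{Im}\big(\log\Gamma(a+m+\mathrm it)-\log\Gamma(a+\mathrm it)\big).$$

The phase function of the whole sequence is a sum of at most two such expressions.

We count operations at fixed precision, as in [1, 4, 5]. Specifically, we charge $\mathcal O(m)$ to apply a Cauchy matrix with $\mathcal O(m)$ real nodes by the Fast Multipole Method [19]. We charge $\mathcal O(1)$ to evaluate a phase function or its derivative, or to find one root of Eq. (7). The preceding results do not depend on these conventions.

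**Corollary 5.2.** *In this accounting, the connection problem for all $N$ layers takes $\mathcal O(N\log N)$ pre-computation, $\mathcal O(N\log N)$ storage beyond the input and output, and $\mathcal O(N^2\log N)$ execution. The same holds for the reverse conversion.*

*Proof.* Each of the $\mathcal O(\log N)$ levels has $\mathcal O(N)$ nodes and scalings, and it or its adjoint is applied in $\mathcal O(N)$ operations. By Eq. (8), $d_\ell^j$ is a function of $\ell-j$ times a function of $\ell+j$, so two tables of length $\mathcal O(N)$ determine every $D_j$. The matrix $\Lambda_{j+1}$ is obtained from $\Lambda_j$ in $\mathcal O(N)$ operations and overwrites it. Eq. (9) thus costs $\mathcal O(N\log N)$ per layer. ∎

Table 3 compares the resulting costs on the sphere.

**Table 3.** Costs at bandlimit $n$ and fixed precision, with the rotations of all batches included.

| Scheme | Decompositions | Pre-computation and storage | Execution |
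|---|---|---|---|
| One plan per order [4, 5] | $\Theta(n)$ | $\mathcal O(n^2\log n)$ | $\mathcal O(n^2\log n)$ |
| Skeleton [1], batches of $\sqrt n$ | $\Theta(\sqrt n)$ | $\mathcal O(n^{3/2}\log n)$ | $\Theta(n^{5/2})$ |
| Skeleton [1], batches of $\log^2n$ | $\Theta(n/\log^2n)$ | $\mathcal O(n^2/\log n)$ | $\mathcal O(n^2\log^2n)$ |
| Corollary 5.2 | $4$ | $\mathcal O(n\log n)$ | $\mathcal O(n^2\log n)$ |

## 6 Discussion

The number of decompositions that the connection problem needs depends on how they are used. With one pass per layer and $\mathcal O(n^2\log^2n)$ adjacent rotations, it is $\Theta(n/\log^2n)$. With two passes and a diagonal matrix between them, it is one per symmetry class.

Theorem 3.2 concerns skeletonizations in the sense of Definition 3.1, where coefficients are ordered by degree and long-range permutations are not free. It is not a lower bound for general linear circuits. The norm bound in Theorem 4.3 is for fixed $\alpha$ and $\beta$, so it does not extend to spin weights that grow with the bandlimit.

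We have not carried out numerical experiments, nor a rounding error analysis of the accelerated algorithm in Section 5. The dense form (10), which needs only matrix–matrix products and entrywise scalings, is the natural first implementation. Whether the factor $\sqrt n$ on the sphere can be removed, with an exact factorization of inner dimension $\mathcal O(n)$, remains open.
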